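# Advance Service Reservations with Flexible Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reservation model of Stein, Truong and Wang. Customers arrive by known non-homogeneous Poisson processes and require indivisible, resource-dependent amounts of capacity. The objective is expected capacity utilization. Existing guarantees for this model approach one only when requests are small. We show that customer flexibility can replace this assumption.

Call an instance $k$-flexible if its expected offline value is attained by a solution of the configuration LP in which the largest share of a customer type sent to one resource is at most $1/k$, on a value-weighted average. For such instances we give a $(1-O(\log^2k/\sqrt k))$-competitive algorithm, for arbitrary request sizes and any number of resources and types. No algorithm can guarantee more than $1-(1-o(1))/\sqrt{2\pi k}$, so the loss is optimal up to a factor $O(\log^2 k)$.

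The result covers every system whose resources come in groups of at least $k$ identical sessions. It also gives asymptotically optimal booking for equal sessions, a fixed number of appointment lengths and long booking windows. Our upper bound further identifies the sharp constant in the small-request regime.

*Key words:* analysis of algorithms; online algorithms; appointment scheduling; flexibility

## 1. Introduction

Stein, Truong and Wang (2018), henceforth STW, introduced a model in which randomly arriving customers are booked into resources of fixed capacity. A request cannot be split or truncated. Its size may depend on the resource, and the reward equals the capacity used.

STW gave a $0.321$-competitive algorithm and showed that no algorithm can guarantee more than $1/2$. Jiang, Ma and Zhang (2022) raised the guarantee to $0.3557$. In STW's hospital simulations, however, an algorithm that lets customers move between resources earns over 93% of an offline upper bound, even when one appointment can fill three quarters of a session. STW attribute the improvement to resource sharing, but their guarantee does not grow with the amount of sharing that is possible.

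We ask when an online scheduler can nearly match a clairvoyant one, although requests are large. The question arises in each application of the model.

- **Service reservation.** A session holds only a few appointments, but a patient can often attend many sessions.
- **Generalized adwords.** A bid may be a large part of a budget, but many advertisers may want the impression.
- **Freight allocation.** A load may fill most of a container, but many departures may meet its deadline.

We measure flexibility by a number $k$, defined in Section 3. In particular, an instance is $k$-flexible if some optimal offline algorithm sends at most a $1/k$ share of each customer type to any one resource, in expectation. Our results are as follows.

1. Every $k$-flexible instance admits a $(1-O(\log^2k/\sqrt k))$-competitive algorithm (Theorem 1). Request sizes are arbitrary, and no two resources need be alike. The algorithm uses only the expected total demand of each type.
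2. No algorithm can guarantee more than $1-(1-o(1))/\sqrt{2\pi k}$ on these instances (Proposition 1).
3. For requests of at most $1/d$ of capacity, with no flexibility assumption, the optimal ratio is $1-(1+o(1))/\sqrt{2\pi d}$ (Corollary 1). This closes a gap of $\sqrt2$ in the loss left by STW.
4. The guarantee applies to groups of $k$ identical sessions. A version with a slower rate applies to booking windows over equal sessions with few appointment lengths (Section 8).

The main difficulty is that a nearly full resource may need a few requests whose sizes fit together almost exactly. Resources compete for overlapping sets of customers and rank their sizes differently, so they cannot be merged into one pool. We let resources choose one after another, each taking every customer it sees with a prescribed probability. We then prove that the demand left for later resources remains nearly predictable.

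Our guarantee is asymptotic. Its constant is far too large to account numerically for STW's simulations. We also do not determine the worst-case ratio for inflexible instances with large requests.

## 2. Literature Review

### 2.1. Adwords problems

Devanur, Sivan and Azar (2012) obtain a ratio of about $1-1/\sqrt{2\pi d}$ for stochastic demand and truncated bids of at most $1/d$ of a budget. STW obtain the same leading term without truncation. With arbitrary untruncated bids and adversarial demand, no algorithm achieves $1/2$ (Ma, Simchi-Levi and Zhao 2019). Table 1 lists the results for our model.

**Table 1.** Results for stochastic demand and untruncated requests. Lower-order terms are omitted.

| Reference | Assumption | Guarantee | Upper bound |
|---|---|---|---|
| STW | none | $0.321$ | $1/2$ |
| Jiang, Ma and Zhang | none | $0.3557$ | |
| STW | sizes at most $1/d$ of capacity | $1-1/\sqrt{2\pi d}$ | $1-1/(2\sqrt{\pi d})$ |
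| This paper | sizes at most $1/d$ of capacity | | $1-1/\sqrt{2\pi d}$ |
| This paper | $k$-flexible, arbitrary sizes | $1-O(\log^2k/\sqrt k)$ | $1-1/\sqrt{2\pi k}$ |

### 2.2. Dynamic knapsack problems

Alaei, Hajiaghayi and Liaghat (2013) treat general rewards and small sizes. Jiang, Ma and Zhang (2022) obtain the tight ratio $1/(3+e^{-2})$ against the fluid LP for general rewards and sizes. These papers, like STW's basic algorithm, route customers independently and then control each resource separately. Section 4 shows that independent routing cannot approach ratio one as flexibility grows.

Sublinear waste is known for online stochastic bin packing with identical bins; see Gupta and Radovanović (2020). Our corollary on identical sessions is close in spirit to that literature. We use the configuration LP of Fleischer et al. (2011) and a form of the size grouping of Fernandez de la Vega and Lueker (1981).

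### 2.3. Online resource-allocation problems

The closest precedents concern matching, where there is no packing decision. Cohen and Wajc (2018) obtain $1-O(\sqrt{\log k/k})$ on $k$-regular graphs. Blikstad et al. (2024) round fractional matchings with small entries online at vanishing loss. Naor, Srinivasan and Wajc (2023) study online rounding without that restriction.

Alon et al. (2024) prove a $1-O(\sqrt{\log k/k})$ prophet inequality for $k$-fold matroid unions. Their concentration inequality, like our Lemma 3, exchanges a small rescaling of demand for an exponential tail bound. Our feasible sets do not form a matroid, and the streams that we control are dependent. Selection with prescribed inclusion probabilities goes back to systematic sampling (Madow 1949).

### 2.4. Appointment-scheduling problems

Wang, Truong and Bank (2018) study advance scheduling with preferences and unit requests. STW extend the study to heterogeneous requests under the utilization objective. The principle that limited flexibility captures much of the benefit of pooling is due to Jordan and Graves (1995).

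Section 3 defines the model and states the main theorem. Sections 4 and 5 give upper bounds on the competitive ratio and on the offline objective. Section 6 describes the algorithm, and Section 7 analyzes it. Section 8 gives applications.

## 3. Model and Performance Metric

There are $m$ resources and $n$ customer types. Resource $j$ has capacity $c_j>0$. The types arrive by independent non-homogeneous Poisson processes over a finite horizon. The expected number of type-$i$ arrivals is $\Lambda_i\in(0,\infty)$.

Each customer must be booked or rejected on arrival. Booking type $i$ into resource $j$ uses $u_{ij}\in[0,c_j]$ units and earns $u_{ij}$. A pair with $u_{ij}=0$ is treated as infeasible. We call $s_{ij}=u_{ij}/c_j$ the *size* of the request.

Let ALG be the reward of an online algorithm, and let OPT be the best reward in hindsight. The competitive ratio is $\mathbf E[\mathrm{ALG}]/\mathbf E[\mathrm{OPT}]$.

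A *configuration* of resource $j$ is a vector $z\in\mathbb Z_+^n$, supported on feasible types, with $\sum_i s_{ij}z_i\le1$. Let $P_j$ be the convex hull of the configurations. It is closed under decreasing coordinates toward zero. A *plan* is a feasible solution $x$ of the configuration LP:

$$
(x_{ij})_{i\in[n]}\in P_j\quad\text{for all }j,\qquad \sum_jx_{ij}\le\Lambda_i\quad\text{for all }i. \tag{1}
$$

For a plan $x$, write

$$
V_i=\sum_ju_{ij}x_{ij},\qquad V(x)=\sum_iV_i,\qquad h_i=\max_j\frac{x_{ij}}{\Lambda_i}.
$$

Thus $h_i$ is the largest share of type $i$ that the plan sends to one resource.

**Definition 1.** A plan is *$k$-flexible* if $\sum_iV_ih_i\le V(x)/k$. An instance is *$k$-flexible* if it has a $k$-flexible plan with $V(x)\ge\mathbf E[\mathrm{OPT}]$.

Counting feasible resources would not give a useful definition. One can add resources of negligible capacity to any hard instance and make them feasible for everyone.

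**Theorem 1.** *Let $k\ge2$ and $L=\lceil\log_2k\rceil$. For every instance and every $k$-flexible plan $x$, there is an online algorithm with*

$$
\mathbf E[\mathrm{ALG}]\ge\Big(1-\frac{342\,L(L+1)}{\sqrt k}\Big)V(x).
$$

*In particular, every $k$-flexible instance admits a $(1-O(\log^2k/\sqrt k))$-competitive algorithm.*

## 4. Upper Bound on the Competitive Ratio

Resources $j$ and $j'$ are *identical* if $c_j=c_{j'}$ and $u_{ij}=u_{ij'}$ for all $i$. As in STW's Proposition 3, our hard instance has customers with several options arrive first.

**Proposition 1.** *For positive integers $k,d$, there is an instance with two groups of $k$ identical resources and all $s_{ij}\le1/d$, on which every online algorithm has competitive ratio at most*

$$
1-\frac{1-o(1)}{\sqrt{2\pi kd}}\qquad\text{as }kd\to\infty.
$$

*Proof.* Let $B=kd$. There are $k$ main resources of capacity $d$ and $k$ overflow resources of capacity $B$.

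- Type 1 arrives in the first half of the horizon, with $\Lambda_1=2B^{2/3}$. It uses $1$ unit of a main resource or $1/2$ unit of an overflow resource.
- Type 2 arrives in the second half, with $\Lambda_2=B-B^{2/3}$. It uses $1$ unit of a main resource and has no other option.

Let $N_1,N_2$ be the numbers of arrivals. Put $R=B-N_2$ and $W=(N_1+N_2+B)/2$.

Suppose an online algorithm books $a$ type-1 customers into main resources. Then $a$ is independent of $R$, and

$$
\mathrm{ALG}\le a+\frac{N_1-a}{2}+\min(N_2,B-a)=W-\frac{|a-R|}{2}.
$$

By the central limit theorem, $\min_a\mathbf E|a-R|=(1+o(1))\sqrt{2B/\pi}$. Hence $\mathbf E[\mathrm{ALG}]\le\mathbf E[W]-(1-o(1))\sqrt{B/(2\pi)}$.

When $0\le R\le N_1\le B$, an offline algorithm can take $a=R$ and earn $W$. By Poisson tail bounds, this event fails with probability $e^{-\Omega(B^{1/3})}$. The Cauchy–Schwarz inequality then gives $\mathbf E[\mathrm{OPT}]\ge\mathbf E[W]-o(1)$. Since $\mathbf E[W]=(1+o(1))B$, the claim follows. ∎

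STW's Corollary 1 guarantees $1-1/\sqrt{2\pi d}-O(1/d)$ when all $s_{ij}\le1/d$. Taking $k=1$ in Proposition 1 shows that its constant is exact.

**Corollary 1.** *Over instances with all $s_{ij}\le1/d$, the optimal competitive ratio is $1-(1+o(1))/\sqrt{2\pi d}$ as $d\to\infty$.*

Independent routing faces a stronger barrier. Take $k$ identical resources and one type of size $1$ with $\Lambda_1=k$. Offline, the expected number of filled resources is $k-O(\sqrt k)$. If each customer is offered to one resource, drawn with fixed probabilities $\pi_j$, the expected number is at most $\sum_j(1-e^{-k\pi_j})\le(1-1/e)k$.

## 5. Upper Bound on the Optimal Offline Objective

The fluid LP of STW is too weak for our purpose. If demand is abundant and all sizes slightly exceed $1/2$, it overstates OPT by a factor close to two, however flexible the customers are. We therefore use (1).

**Proposition 2.** *Every instance has a plan with value $\mathbf E[\mathrm{OPT}]$. If the resources can be partitioned into groups of at least $k$ identical resources, this plan can be chosen with $h_i\le1/k$ for all $i$.*

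*Proof.* Let $x_{ij}$ be the expected number of type-$i$ customers that an optimal offline algorithm books into $j$. Each realized booking of $j$ is a configuration, and no more customers are booked than arrive. Taking expectations gives (1).

For the second claim, average the columns of $x$ within each group. This preserves (1) and the value, and gives $x_{ij}\le\Lambda_i/k$. ∎

In particular, the instance of Proposition 1 is $k$-flexible. Taking $d=1$ shows that the loss in Theorem 1 is optimal up to a factor $O(\log^2k)$.

## 6. Online Algorithm

The algorithm rests on three ideas.

- *Random layouts.* Each resource divides its capacity into slots at random. It tracks all of its possible layouts together, and treats them like a large pool of sessions.
- *Sequential claims.* A customer passes along a line of resources until one claims her. For requests that are not tiny, the claim probability is fixed in advance, even conditional on the whole sequence of customers that the resource sees.
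- *Inflated shares.* Resources late in a line face noisier demand, so they receive slightly more than their planned share. The total extra demand required is small.

Fix a $k$-flexible plan $x$. Set

$$
\epsilon=k^{-1/2},\qquad \eta=20\epsilon L.
$$

Theorem 1 is trivial unless $342\,\epsilon L(L+1)<1$, so we assume this. Then $\epsilon<1/684$, $L\ge18$ and $(L+1)\eta<1/17$.

We first scale the plan down. Define

$$
\delta_i=\frac{\max(h_i,1/k)}{\epsilon},\qquad \gamma_i=L(L+1)\delta_i,\qquad y_{ij}=\big(1-(L+1)\eta\big)(1-\gamma_i)^+x_{ij}.
$$

Types with $\gamma_i\ge1$ have $y_{ij}=0$ and are always rejected. We omit them from the routing below. Definition 1 gives $\sum_i\delta_iV_i\le2\epsilon V(x)$, so

$$
V(y)\ge\big(1-22\,\epsilon L(L+1)\big)V(x). \tag{2}
$$

For $0\le\ell<L$, type $i$ is in *class $\ell$* for resource $j$ if $2^{-\ell-1}<s_{ij}\le2^{-\ell}$. These classes are *regular*. Class $L$ consists of the *tiny* sizes $0<s_{ij}\le2^{-L}\le\epsilon^2$. Write $C_j^\ell$ for the set of types in class $\ell$, and put

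$$
U_j=\sum_is_{ij}x_{ij},\qquad U_j^\ell=\sum_{i\in C_j^\ell}s_{ij}y_{ij}.
$$

### 6.1. Reservation

A *layout* consists of slots and of a room $\rho$ for tiny requests, with total length at most $1$. Each slot belongs to the regular class of its length. It can hold one request of that class, if the request is no longer than the slot.

For $\ell<L$, the *pure layout* $\ell$ has $2^\ell$ slots of length $2^{-\ell}$ and $\rho=0$. The pure layout $L$ has no slots and $\rho=1$.

Resource $j$ is *heavy* if $U_j\ge1/8$, and *light* otherwise. Its layout is drawn as follows.

- A heavy resource uses each of the $L+1$ pure layouts with probability $\eta$. Otherwise it draws a configuration with mean $((1-\gamma_i)^+x_{ij})_i$. Each regular request in the configuration becomes a slot of the same length. The tiny requests together become the room.
- A light resource uses pure layout $\ell<L$ with probability $2U_j^\ell+\eta$. Otherwise it uses pure layout $L$.

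We represent the layout as a step function of a uniform *seed* $\omega_j\in[0,1)$. Seeds are independent. The mean room $p_j=\mathbf E[\rho_j]$ satisfies

$$
p_j\ge U_j^L+\eta\quad\text{for all }j,\qquad p_j\ge1/2\quad\text{for light }j. \tag{3}
$$

### 6.2. Routing

There is one *line* for each class, and each line contains every resource. The tiny line is ordered by decreasing $p_j$. The other orders are arbitrary but fixed.

Fix line $\ell$ and number the resources in its order. Let $q_{ij}=y_{ij}/\Lambda_i$ if $i\in C_j^\ell$, and $q_{ij}=0$ otherwise. Starting from $Q_{i,m+1}=\delta_i$, define for $j=m,\dots,1$

$$
\theta_{ij}=\frac{\delta_i}{Q_{i,j+1}},\qquad g_{ij}=(1+\theta_{ij})q_{ij},\qquad Q_{ij}=Q_{i,j+1}+g_{ij},\qquad w_{ij}=\frac{g_{ij}}{Q_{ij}}.
$$

A type-$i$ customer will enter this line with probability $Q_{i1}$. If she reaches resource $j$, we call her a *visitor* of $j$, and she is claimed with probability $w_{ij}$. Thus $g_{ij}$ is the planned share $q_{ij}$, inflated by the factor $1+\theta_{ij}\le2$.

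Since $q_{ij}\le\epsilon\delta_i$, we have

$$
g_{ij}\le2\epsilon\delta_i,\qquad w_{ij}\le\frac{g_{ij}}{Q_{i,j+1}}\le2\epsilon\theta_{ij}\le2\epsilon. \tag{4}
$$

In particular $Q_{ir}\le2Q_{i,r+1}$ for every $r$. Telescoping gives

$$
\sum_{r<j}\frac{g_{ir}}{Q_{i,r+1}^2}\le2\sum_{r<j}\Big(\frac1{Q_{i,r+1}}-\frac1{Q_{ir}}\Big)=\frac2{Q_{ij}}-\frac2{Q_{i1}}. \tag{5}
$$

### 6.3. Admission

Fix a resource $j$ and a regular class $\ell$. Put

$$
K=2^{\ell+1},\qquad t=\frac1{8K\epsilon},\qquad D=\frac Lt=8K\epsilon L.
$$

Sizes in this class lie in $(1/K,2/K]$, so a layout has at most $K$ slots of the class.

Each visitor of a type $i\in C_j^\ell$ receives an *admitted weight* $a\in[0,w_{ij}]$. For $S\subseteq C_j^\ell$, let $A(S)$ be the total weight admitted so far from types in $S$, and let $y(S)=\sum_{i\in S}y_{ij}$. We take $a$ as large as the following caps allow.

A light resource has the single cap

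$$
A(C_j^\ell)\le KU_j^\ell+D. \tag{6}
$$

For a heavy resource, sort $C_j^\ell$ by decreasing size and cut it into consecutive *blocks*. Whenever the next type would raise the $y$-mass of the current block above $\epsilon K$, close that block and make the type a block by itself. Every block is then a singleton or has mass at most $\epsilon K$. Since $y(C_j^\ell)\le K$, there are at most $2/\epsilon+1\le3/\epsilon$ nonempty blocks.

A *run* is a nonempty union of consecutive blocks. The caps for a heavy resource are

$$
A(R)\le y(R)+D\quad\text{for every run }R. \tag{7}
$$

The admitted weight is then placed by *best fit across seeds*. For every possible seed, the resource records which class-$\ell$ slots are free. The *best slot* of a seed is its shortest free slot that can hold the visitor.

Choose a set $\Omega$ of seeds, of measure $a$, whose best slots are shortest. Break ties by seed value. For each seed in $\Omega$, mark its best slot as occupied. Lemma 2 shows that this is always possible.

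The set $\Omega$ is a finite union of half-open intervals. Both $a$ and $\Omega$ depend on the visitors so far, but not on the actual seed $\omega_j$.

**Sequential Claiming (SC) Algorithm:**

1. (Pre-processing step) Compute $y$, the layout distributions and the routing probabilities.
2. (Reservation step) Draw the seed of each resource.
3. (Routing step) Send an arriving type-$i$ customer to at most one line, choosing each line with its probability $Q_{i1}$. She visits its resources in order until she is claimed. Reject her if she enters no line or is never claimed.
4. (Admission step, regular lines) If $w_{ij}=0$, pass her on. Otherwise compute $a$ and $\Omega$. If $\omega_j\in\Omega$, claim her and book her into the best slot. If $\omega_j\notin\Omega$, claim and reject her with probability $(w_{ij}-a)/(1-a)$, using a fresh coin.
5. (Admission step, tiny line) Claim her with probability $w_{ij}\rho_j/p_j$, using a fresh coin. If she is claimed, book her if she fits in the unused part of the room, and reject her otherwise.

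The probability in Step 5 is at most $2\epsilon/\eta<1$. Every booking lies inside the actual layout, so capacities are respected.

## 7. Proving the Bound

We first show that SC is well defined.

**Lemma 1.** *For each routed type, the entry probabilities of the $L+1$ lines sum to at most one.*

*Proof.* Fix a type $i$ and a line. Let $R_j=\delta_i+\sum_{r\ge j}q_{ir}\le Q_{ij}$. We use $z\le2\ln(1+z)$ on $[0,1]$, together with $\delta_i\ge\epsilon$, to get

$$
\sum_j\theta_{ij}q_{ij}\le\delta_i\sum_j\frac{q_{ij}}{R_{j+1}}\le2\delta_i\ln\frac{R_1}{\delta_i}\le2\delta_i\ln(1+1/\epsilon)\le(L-1)\delta_i.
$$

Hence $Q_{i1}\le\sum_jq_{ij}+L\delta_i$. Over all lines and resources, the $q_{ij}$ sum to at most $1-\gamma_i$. The remaining terms sum to $L(L+1)\delta_i=\gamma_i$. ∎

**Lemma 2.** *Best fit across seeds can always place the admitted weight.*

*Proof.* For $0\le\sigma<2/K$, let $T_\sigma=\{i\in C_j^\ell:s_{ij}>\sigma\}$. Let $n_\sigma$ be the expected number of class-$\ell$ slots longer than $\sigma$. We claim that at all times

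$$
n_\sigma\ge A(T_\sigma)+4\epsilon K. \tag{8}
$$

Note that $\eta K/2\ge D+5\epsilon K$. For a light resource, $n_\sigma=KU_j^\ell+\eta K/2$, so (8) follows from (6).

For a heavy resource, $n_\sigma=y(T_\sigma)+\eta K/2$. The set $T_\sigma$ splits at most one block, and a split block has mass at most $\epsilon K$. Thus (7) gives $A(T_\sigma)\le y(T_\sigma)+\epsilon K+D$, and (8) follows again.

Now consider a first failure, at a visitor of size $s$ and admitted weight $a\le2\epsilon$. We measure a collection of slots by integrating its count over seeds. The seeds with a suitable free slot have measure less than $2\epsilon$. So the free slots of length at least $s$ have mass less than $2\epsilon K$.

Let $\sigma$ be the greatest length below $s$ of a free slot in any seed, with $\sigma=0$ if there is none. The free slots longer than $\sigma$ then also have mass less than $2\epsilon K$. Earlier visitors of size above $\sigma$ occupy mass at most $A(T_\sigma)$.

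It remains to count earlier visitors of size at most $\sigma$ who occupy a slot longer than $\sigma$ in some seed. There are none if $\sigma=0$. Otherwise, fix a seed $\omega_0$ in which a slot of length $\sigma$ is still free. When such a visitor arrived, the best slot of $\omega_0$ had length at most $\sigma$. The rule therefore included $\omega_0$ in her set $\Omega$. Since $\omega_0$ has at most $K$ slots of the class, there are at most $K$ such visitors. They occupy mass at most $2\epsilon K$.

Adding the three bounds gives $n_\sigma<A(T_\sigma)+4\epsilon K$, contrary to (8). ∎

### 7.1. The demand that reaches a resource

The visitors of a resource in one line depend only on the arrivals, the line choices, and the seeds and coins of earlier resources in that line. They are therefore independent of the resource's own seed and coins.

In a regular line, conditional on the entire visitor sequence, a visitor is thus booked with probability $a$ and claimed with probability exactly $w_{ij}$.

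Fix a regular line and a resource $j$. For $f\in[0,1]^n$, define

$$
Y(f)=\sum_{\text{visitors }v\text{ of }j}f_{i(v)}w_{i(v)j},\qquad y(f)=\sum_{i\in C_j^\ell}f_iy_{ij},
$$

where $i(v)$ is the type of $v$. We identify a set of types with its indicator. The next lemma shows that the inflated shares pay for all the noise created earlier in the line.

**Lemma 3.** *For every $f\in[0,1]^n$, we have $\mathbf E\big[e^{t(y(f)-Y(f))}\big]\le1$.*

*Proof.* Let $S_r$ be the sequence of visitors of the $r$-th resource. We first show that for constants $\phi_i\in[0,1/K]$,

$$
\mathbf E\Big[\exp\Big(-\sum_{v\in S_{r+1}}\phi_v\Big)\,\Big|\,S_r\Big]\le\exp\Big(-\sum_{v\in S_r}\big[(1-w_v)\phi_v-Kw_v\phi_v^2\big]\Big), \tag{9}
$$

where $\phi_v=\phi_{i(v)}$ and $w_v=w_{i(v)r}$.

Condition on $S_r$. Let $\xi_v$ indicate that resource $r$ books $v$, so that $\mathbf E[\xi_v]=a_v$. Let $\zeta_v$ be an independent coin of mean $b_v=(w_v-a_v)/(1-a_v)\le w_v$. Visitor $v$ moves on exactly when $\xi_v=\zeta_v=0$.

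Since $e^z\le1+z+z^2$ on $[0,1]$,

$$
\mathbf E\big[e^{-\phi_v(1-\zeta_v)}\big]\le e^{-\phi'_v},\qquad\text{where }\phi_v'=(1-b_v)\phi_v-b_v\phi_v^2\in[0,\phi_v].
$$

After averaging over the coins, the left side of (9) is at most $\mathbf E[\exp(-\sum_v\phi_v'(1-\xi_v))]$.

At most $K$ of the $\xi_v$ are nonzero. By convexity of the exponential,

$$
\exp\Big(\sum_v\phi_v'\xi_v\Big)\le1+\frac1K\sum_v\xi_v\big(e^{K\phi'_v}-1\big).
$$

The expectation of the right side is at most $\exp(\sum_va_v(\phi'_v+K\phi_v^2))$. Finally,

$$
(1-a_v)\phi'_v-Ka_v\phi_v^2=(1-w_v)\phi_v-(w_v-a_v+Ka_v)\phi_v^2\ge(1-w_v)\phi_v-Kw_v\phi_v^2.
$$

This proves (9).

We now apply (9) backward along the line. Set $\phi_i^j=tf_iw_{ij}$, and for $r<j$ set

$$
\phi_i^r=(1-w_{ir})\phi_i^{r+1}-Kw_{ir}(\phi_i^{r+1})^2.
$$

By (4), all these numbers lie in $[0,1/(4K)]$. The numbers of customers entering the line are independent Poisson variables with means $\Lambda_iQ_{i1}$. Therefore

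$$
\mathbf E\big[e^{-tY(f)}\big]\le\exp\Big(-\sum_i\Lambda_iQ_{i1}\big(1-e^{-\phi_i^1}\big)\Big). \tag{10}
$$

Fix $i$, and let $\psi^r=Q_{ir}\phi_i^r$ and $\alpha=\psi^j=tf_ig_{ij}$. The recursion becomes

$$
\psi^r=\psi^{r+1}-K(\psi^{r+1})^2\frac{g_{ir}}{Q_{i,r+1}^2}.
$$

Thus $0\le\psi^r\le\alpha$, and (5) gives $\psi^1\ge\alpha-2K\alpha^2(1/Q_{ij}-1/Q_{i1})$. Using $1-e^{-z}\ge z-z^2/2$ and then (4),

$$
Q_{i1}\big(1-e^{-\phi_i^1}\big)\ge\psi^1-\frac{\alpha^2}{2Q_{i1}}\ge\alpha\Big(1-\frac{2K\alpha}{Q_{ij}}\Big)\ge tf_iq_{ij}(1+\theta_{ij})\Big(1-\frac{\theta_{ij}}2\Big).
$$

The last expression is at least $tf_iq_{ij}$, because $0\le\theta_{ij}\le1$. Substituting into (10) completes the proof. ∎

### 7.2. Regular requests

Let $X_j^\ell$ be the total size booked into resource $j$ from line $\ell$.

**Lemma 4.** *Let $\ell<L$. If $j$ is light, then $\mathbf E[X_j^\ell]\ge U_j^\ell$. If $j$ is heavy, then $\mathbf E[X_j^\ell]\ge U_j^\ell-2\eta$.*

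*Proof.* Write $C=C_j^\ell$, and let $A$ denote the admitted weights at the end of the horizon. Each visitor is booked with conditional probability equal to her admitted weight. Hence $\mathbf E[X_j^\ell]=\mathbf E[\bar X]$, where $\bar X=\sum_{i\in C}s_{ij}A(\{i\})$.

*Case 1: $j$ is light.* Take $f_i=Ks_{ij}/2$ on $C$, so that $y(f)=KU_j^\ell/2$. If cap (6) is never reached, then $\bar X=2Y(f)/K$. If it is reached, then $\bar X\ge U_j^\ell+D/K$, since all sizes exceed $1/K$. As $D\ge2/t$, in both cases

$$
\bar X\ge U_j^\ell+\frac2K\min\Big(Y(f)-y(f),\frac1t\Big).
$$

For every real $z$, we have $\min(z,1/t)\ge(1-e^{-tz})/t$. By Lemma 3, the last term has nonnegative expectation.

*Case 2: $j$ is heavy.* For a union of blocks $B$, let $\nu(B)$ be its number of maximal runs. Define

$$
\Delta=\max_B\big[y(C\setminus B)-Y(C\setminus B)-D\,\nu(B)\big].
$$

There are at most $(3/\epsilon)^2\le9\cdot2^L$ runs, so at most $(9\cdot2^L)^r$ sets $B$ have $\nu(B)=r$. Since $tD=L\ge18$, Lemma 3 gives

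$$
\mathbf E\big[e^{t\Delta}\big]\le\sum_{r\ge0}\big(9\cdot2^Le^{-L}\big)^r\le2.
$$

By Jensen's inequality, $\mathbf E[\Delta]\le(\ln2)/t\le D$.

Call a run *tight* if (7) holds with equality at the end of the horizon. If two tight runs $R,R'$ intersect, then

$$
A(R\cup R')=A(R)+A(R')-A(R\cap R')\ge y(R\cup R')+D,
$$

so their union is tight. Two disjoint tight runs cannot be adjacent, since their union would violate (7).

Let $B^*$ be the union of all tight runs. Each maximal run of $B^*$ is therefore tight. A cap that is reached stays reached, so every visitor with type in $C\setminus B^*$ was admitted at full weight. It follows that

$$
A(C)=y(B^*)+D\,\nu(B^*)+Y(C\setminus B^*)\ge y(C)-\Delta.
$$

Let $T_\sigma$ be as in Lemma 2, and let $T^-_\sigma$ be the union of the blocks contained in it. The set $C\setminus T_\sigma^-$ is a run or is empty. Hence

$$
A(T_\sigma)\ge A(C)-A(C\setminus T^-_\sigma)\ge y(T_\sigma^-)-\Delta-D\ge y(T_\sigma)-\epsilon K-\Delta-D.
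$$

Integrating over $\sigma\in[0,2/K)$ and taking expectations,

$$
\mathbf E[\bar X]\ge U_j^\ell-\frac2K(\epsilon K+2D)=U_j^\ell-2\epsilon-32\epsilon L\ge U_j^\ell-2\eta.\qquad∎
$$

### 7.3. Tiny requests

A resource can hold arbitrarily many tiny requests, so the proof of Lemma 3 does not apply to them. A second-moment bound suffices, because of the order chosen for the tiny line.

**Lemma 5.** *For every resource $j$, we have $\mathbf E[X_j^L]\ge(1-2\epsilon/p_j)U_j^L$.*

*Proof.* Number the resources in the order of the tiny line. Write $U=U_j^L$, $p=p_j$ and $\rho=\rho_j$. Let $G_r=\rho_r/p_r$. These variables are independent and have mean one. For $r<j$, we have $\operatorname{Var}(G_r)\le1/p_r\le1/p$. Define

$$
M_i=\prod_{r<j}\frac{1-w_{ir}G_r}{1-w_{ir}},\qquad Z=\sum_{i\in C_j^L}s_{ij}(1+\theta_{ij})y_{ij}M_i.
$$

Given all seeds, the numbers of customers of each type claimed by $j$ are independent Poisson variables with means $\Lambda_ig_{ij}M_iG_j$. Their total size has conditional mean $\rho Z/p$. Moreover, $Z$ is independent of $\rho$.

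We first show that $\mathbf E[\min(Z,p)]\ge U$. Since $\mathbf E[M_i]=1$, we have $\mathbf E[Z]=U+\beta$, where $\beta=\sum_{i\in C_j^L}s_{ij}\theta_{ij}y_{ij}$.

Note that $w_{ir}/(1-w_{ir})=g_{ir}/Q_{i,r+1}$. By (4) and (5),

$$
\mathbf E[M_i^2]\le\exp\Big(\frac1p\sum_{r<j}\frac{g_{ir}^2}{Q_{i,r+1}^2}\Big)\le\exp\Big(\frac{4\epsilon\theta_{ij}}p\Big)\le1+\frac{8\epsilon\theta_{ij}}p.
$$

The Cauchy–Schwarz inequality and (3) now give

$$
\operatorname{Var}(Z)\le2U\cdot\frac{16\epsilon\beta}{p}\le32\epsilon\beta\le4\beta(p-U).
$$

Following Scarf (1958), we use $(z-p)^+\le(z-p+c)^2/(4c)$, which holds for all $c>0$. With $c=\beta+p-U$,

$$
\mathbf E[(Z-p)^+]\le\frac{\operatorname{Var}(Z)+4\beta^2}{4(\beta+p-U)}\le\beta.
$$

Therefore $\mathbf E[\min(Z,p)]\ge U$.

Next condition on the seeds, and suppose that $\rho Z>0$. If a claimed customer does not fit, more than $\rho-\epsilon^2$ of the room is already used. So $X_j^L$ is at least the smaller of the claimed size and $(\rho-\epsilon^2)^+$.

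Let $H_\mu$ be the claimed size when all the Poisson means are scaled by a common factor to make its mean $\mu$. Put

$$
F(\mu)=\mathbf E\big[\min\big(H_\mu,(\rho-\epsilon^2)^+\big)\big].
$$

We may view $H_\mu$ as a process with nonnegative, stationary, independent increments. Hence $F$ is nondecreasing and concave, with $F(0)=0$. Also $\operatorname{Var}(H_\rho)\le\epsilon^2\rho$, so

$$
F(\rho)\ge\rho-\epsilon^2-\mathbf E|H_\rho-\rho|\ge\rho-2\epsilon.
$$

It follows that

$$
\mathbf E[X_j^L\mid\text{seeds}]\ge F(\rho Z/p)\ge\min(Z/p,1)(\rho-2\epsilon).
$$

The outer inequality is trivial when $\rho Z=0$. Taking expectations and using the independence of $Z$ and $\rho$, we get $\mathbf E[X_j^L]\ge(U/p)(p-2\epsilon)$. ∎

**Proof of Theorem 1.** Compare the expected size booked into resource $j$ with $\sum_\ell U_j^\ell=\sum_is_{ij}y_{ij}$. By Lemmas 4 and 5 and by (3), the shortfall is at most $4\epsilon U_j$ for a light resource. For a heavy resource it is at most

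$$
2\eta L+2\epsilon\le2\eta(L+1)\le16\eta(L+1)U_j.
$$

Multiplying by $c_j$ and summing over resources gives

$$
\mathbf E[\mathrm{ALG}]\ge V(y)-320\,\epsilon L(L+1)V(x).
$$

Together with (2), this proves the theorem. ∎

## 8. Bounds for Structured Systems

We give three consequences whose hypotheses do not refer to an optimal solution. The first covers systems like those simulated by STW, which have several interchangeable sessions on each day. It follows from Theorem 1 and Propositions 1 and 2.

**Corollary 2.** *Over instances whose resources come in groups of at least $k$ identical resources, with arbitrary request sizes, the optimal competitive ratio lies between*

$$
1-O\Big(\frac{\log^2k}{\sqrt k}\Big)\quad\text{and}\quad1-\frac{1-o(1)}{\sqrt{2\pi k}}.
$$

The next consequence holds for every instance. It compares the value of flexibility with the value of hindsight.

**Corollary 3.** *Let $\mathrm{OPT}_k$ be the offline optimum when each pair of an individual customer and a resource is available independently with probability $1/k$. Some online algorithm with all pairs available earns at least $(1-O(\log^2k/\sqrt k))\mathbf E[\mathrm{OPT}_k]$ in expectation.*

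*Proof.* The expected bookings of $\mathrm{OPT}_k$ form a plan with $x_{ij}\le\Lambda_i/k$. Apply Theorem 1. ∎

Finally, we treat booking windows. Here no two sessions need serve the same set of customers.

**Corollary 4.** *Suppose that all resources have the same capacity $c$. Each type $i$ has a length $u_i$ and an interval $W_i$ of at least $k$ consecutive resources, with $u_{ij}=u_i$ on $W_i$ and $u_{ij}=0$ elsewhere. If there are $r\le k/2$ distinct lengths, some online algorithm has competitive ratio at least*

$$
1-O\big((r/k)^{1/3}\log^2(k/r)\big).
$$

*Proof.* We may assume that $k/r$ is large. Let $b=\lfloor(k/r)^{2/3}\rfloor$ and $\tau=4b/k$, so that $2\le b\le k/4$ and $r\tau<1$.

Divide the resources into consecutive *batches* of $b$, ignoring an incomplete last batch. Let $W_i'$ be the union of the batches contained in $W_i$. Then $|W_i'|\ge k-2b\ge k/2$.

Let $x$ be a plan with value $\mathbf E[\mathrm{OPT}]$. Fix a length $u$, and put $n_u=\lfloor c/u\rfloor$ and $z_j=\sum_{i:u_i=u}x_{ij}\le n_u$. Give each batch $B$ a supply of

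$$
(1-r\tau)\sum_{j\in B}z_j+\tau n_ub
$$

slots of length $u$. Give each type $i$ of this length the demand $(1-r\tau)\sum_jx_{ij}$, to be served within $W_i'$.

We check Hall's condition for this fractional transportation problem. For any set of these types, the union of their sets $W_i'$ splits into maximal intervals $I$, each with $|I|\ge k/2$. A type with $W_i'\subseteq I$ has its original window within distance $b$ of $I$. The total demand of such types is therefore at most

$$
(1-r\tau)\sum_{j\in I}z_j+2bn_u\le(1-r\tau)\sum_{j\in I}z_j+\tau n_u|I|.
$$

The right side is the supply in $I$, so all demand can be served.

Do this for each length. Divide the flow into each batch equally among its resources, and call the result $x'$.

The slot supply per resource is the mean of a random feasible collection of slots. Indeed, with probability $1-r\tau$, use the configuration distribution of a uniformly chosen resource in the batch. With probability $\tau$ for each length $u$, use $n_u$ slots of that length. Labeling the slots by types at random, in proportion to the flow and leaving any surplus empty, shows that $x'$ is a plan.

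This plan has $h_i\le1/b$ for all $i$, and its value is $(1-4rb/k)\mathbf E[\mathrm{OPT}]$. Theorem 1, with $b$ in place of $k$, completes the proof. ∎

In each of these corollaries, the plan can be found by maximizing $V(x)$ subject to (1) and a common upper bound on the shares $x_{ij}/\Lambda_i$. The separation problem for the dual is a knapsack problem. The LP can therefore be approximated to any desired accuracy by the method of Fleischer et al. (2011). The seeds in SC are also easy to track, since each visitor splits at most one interval of seeds.

Two questions remain. The first is whether the logarithms in Theorem 1 can be removed. The second is whether the same rate holds when rewards are unrelated to sizes. Our proofs of Lemmas 4 and 5 use the utilization objective.
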